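# Gradient-Variation Regret in Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic online learning replaces the horizon $T$ in regret bounds by the gradient variation $V$, the sum of squared changes between consecutive rewards. Such bounds are available for episodic Markov decision processes (MDPs). In continuing MDPs, the standard analysis passes through switching costs, under which they are impossible. We determine the minimax rate for known transitions and full information. With $S$ states, $A$ actions and mixing time $\tau$, an efficient algorithm that knows neither $V$ nor $T$ has regret $O(\tau+\sqrt{\Lambda\min\{\tau^3V,\tau T\}})$, where $\Lambda=\min\{\log(SA),\tau\log A\}$. We prove a matching lower bound. Without mixing, a different rate appears. In every aperiodic weakly communicating MDP, the minimax regret is $\Theta(\sqrt V)$ if the MDP is unichain and $\Theta(T^{3/8}V^{1/8})$ otherwise.

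## 1 INTRODUCTION

We study learning along a single trajectory of an undiscounted MDP whose rewards $r_1,r_2,\dots$ are chosen by an adversary (Even-Dar et al., 2009). The worst-case regret is of order $\sqrt T$. When rewards drift slowly, one would like to replace $T$ by
$$V_T=\sum_{t=2}^T\|r_t-r_{t-1}\|_\infty^2,$$
as one can for problems with a single state (Chiang et al., 2012).

The difficulty is that the state distribution lags behind a changing policy. Existing analyses charge this lag as a switching cost. Zhao et al. (2022) obtained bounds for predictable rewards in episodic MDPs. For continuing MDPs, they showed that the resulting switching-cost problem admits no $O(\sqrt{V_T})$ bound. That closes the standard route, but it does not decide whether the bound holds for the MDP itself.

We show that it does hold under uniform mixing, with the optimal dependence on the mixing time. Our learner plans in a time-varying control problem whose reward at each stage is the *cumulative* reward up to that stage. We compare this problem with a copy of itself shifted by one stage. The comparison bounds the reward actually collected, so no switching cost arises.

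We also identify when switching costs are real. If some policy has two recurrent classes, the optimal rate becomes $T^{3/8}V^{1/8}$. Regret then grows polynomially with $T$ even when the variation is bounded.

**Related work.** For uniformly mixing MDPs, Even-Dar et al. (2009) proved an $O(\tau^2\sqrt{T\log A})$ bound, and Neu et al. (2014) improved $\tau^2$ to $\tau^{3/2}$. Methods based on stationary occupancy measures achieve $\tilde O(\sqrt{\tau T})$ (Dick et al., 2014; Cardoso et al., 2019; Zhao et al., 2022). Chandrasekaran and Tewari (2021) obtain $\sqrt T$ regret in communicating MDPs by treating policies as experts and catching up after each switch. We use the same kind of reduction for Theorem 3. None of these bounds improves when $V_T$ is small.

Gofer (2014) proved limits on second-order bounds under switching costs. The recent data-dependent bounds of Li et al. (2026) concern episodic MDPs.

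We use optimistic forecasts and the negative terms in their analysis (Rakhlin and Sridharan, 2013). Our temperature is tuned to past forecast errors, as in that work and, for average-reward MDPs with a fixed reward, in Hao et al. (2021). Our two regularizers appear in Zimin and Neu (2013) and Neu et al. (2017). The time-shift argument extends the be-the-leader lemma (Kalai and Vempala, 2005) to controlled dynamics. Bounding planning loss through decaying sensitivity to forecasts is familiar from predictive control (Lin et al., 2021).

## 2 PROBLEM SETTING

We write $\mathrm{TV}(u,v)=\frac12\|u-v\|_1$ and $\mathrm{sp}(W)=\max W-\min W$. Hidden constants are absolute, except in Theorem 4 and its proof.

The MDP has a state space $\mathcal X$ of size $S$, an action space $\mathcal A$ of size $A\ge2$, a known kernel $P$ and an initial state $x_1$. Reward functions $r_t:\mathcal X\times\mathcal A\to[0,1]$ are fixed in advance. In round $t$ the learner sees $x_t$, chooses $a_t$, earns $r_t(x_t,a_t)$ and then observes $r_t$. The state moves to $x_{t+1}\sim P(\cdot|x_t,a_t)$.

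The regret against a class $\Pi$ of stationary policies is
$$R_T=\max_{\pi\in\Pi}\mathbb E^\pi\sum_{t=1}^Tr_t(x_t,a_t)-\mathbb E\sum_{t=1}^Tr_t(x_t,a_t).$$
By default, $\Pi$ contains all deterministic stationary policies. The minimax regret $R_T^*(V)$ is the infimum over learners of the supremum of $R_T$ over sequences with $V_T\le V$.

A decision rule $\pi:\mathcal X\to\Delta_{\mathcal A}$ induces a transition matrix $P^\pi$.

**Condition 1 (Uniform mixing).** There is an integer $\tau$ such that, for all rules $\pi_1,\dots,\pi_\tau$, any two rows of $P^{\pi_1}\cdots P^{\pi_\tau}$ are within total variation $1/2$.

The usual assumption that every $P^\pi$ contracts total variation by $e^{-1/\tau}$ implies this condition. Without mixing, we use the following parameter.

**Definition 1 (Pursuit time).** Let a target follow $\pi\in\Pi$ in an independent copy of the MDP, in view of the learner. The class $\Pi$ has pursuit time at most $D$ if, for every such $\pi$ and every pair of starting states, the learner can make the two states coincide within $D$ rounds in expectation.

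## 3 ALGORITHM

The algorithm works in phases of length $K=12\tau$. Phase $n\ge0$ has rewards $r^{(n)}=(r_{nK+1},\dots,r_{nK+K})$. Let $G_n=r^{(1)}+\dots+r^{(n)}$ and $G_0=0$. For a $K$-tuple $G$ of functions, let $|G|=K\max_h\|G(h)\|_\infty$.

**Flows.** Running $K$ decision rules from a state $x$ produces a flow $q=(q_1,\dots,q_{K+1})$. Here $q_h$ is the state-action law at step $h\le K$, and $q_{K+1}$ is the law of the final state. These flows form a polytope $\mathcal Q_x$, and $q$ is implemented by the rules $\pi_h(a|y)\propto q_h(y,a)$. We write $\langle q,G\rangle=\sum_{h\le K}\langle q_h,G(h)\rangle$.

**Regularization.** Set $w_h=1/K$ for $h\le K$ and $w_{K+1}=1$. Define
$$\psi_{\rm occ}(q)=\sum_{h=1}^{K+1}w_h\,\mathrm{KL}(q_h\,\|\,\mathrm{uniform}),\qquad \psi_{\rm act}(q)=\sum_{h=1}^K\sum_{y,a}q_h(y,a)\log\big(A\,\pi_h(a|y)\big).$$
They take values in $[0,2\log(SA)]$ and $[0,K\log A]$ respectively. Let $\psi$ be the one with the smaller range, and from now on let $\Lambda=\min\{2\log(SA),K\log A\}$. For a temperature $\beta>0$, define
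$$(\mathcal B_{G,\beta}W)(x)=\max_{q\in\mathcal Q_x}\big\{\langle q,G\rangle+\langle q_{K+1},W\rangle-\beta\psi(q)\big\}.\tag{1}$$

**Forecasts.** At the start of phase $n\ge1$, the learner has $[0,1]$-valued forecasts $m_{n,j}$ of $r^{(n+j)}$ for $0\le j\le H_n=\lceil3\log_2(n+1)\rceil$. They may be arbitrary, provided they do not depend on the learner's trajectory. The *default* forecast is $m_{n,j}=r^{(n-1)}$. Define
$$e_{n,j}=|r^{(n+j)}-m_{n,j}|,\qquad \mathcal E_i=\sum_{\substack{n\ge1,\ 0\le j\le H_n\\ n+j\le i}}2^{-j}e_{n,j}^2,\qquad \beta_n=\frac{\sqrt{K^2+\Lambda\mathcal E_{n-1}}}{\Lambda}.$$
The temperature $\beta_n$ is known when phase $n$ begins.

**Algorithm 1 (Leader planning).** Act arbitrarily in phase 0. In phase $n\ge1$, starting from state $y_n$:

1. Set $\hat G_k=G_{n-1}+\sum_{j=0}^km_{n,j}$ for $0\le k\le H_n$.
2. Set $\hat W_{H_n+1}=0$ and $\hat W_k=\mathcal B_{\hat G_k,\beta_n}\hat W_{k+1}$ for $k=H_n,\dots,1$.
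3. Execute the flow $q^n$ that attains $(\mathcal B_{\hat G_0,\beta_n}\hat W_1)(y_n)$.

**Remark 1.** Each phase solves $O(S\log T)$ concave programs with $O(\tau SA)$ variables. With $\psi_{\rm act}$ this is soft value iteration, which takes $O(S^2A\log T)$ operations per round.

## 4 ANALYSIS

Let phases $0,\dots,N$ be those completed by round $T$.

**Theorem 1 (Main result).** Under Condition 1, Algorithm 1 has regret $O(\tau+\sqrt{\Lambda\mathcal E_N})$ against all stationary policies, for every $T$. With the default forecast,
$$R_T=O\Big(\tau+\sqrt{\Lambda\min\{\tau^3V_T,\ \tau T\}}\Big).$$

**Theorem 2 (Lower bound).** Let $\tau\ge2$, $2\le M\le A^\tau$ and $T\ge10\tau\log M$. There is an MDP with $A$ actions and at most $3\tau M$ states, satisfying Condition 1, such that for all $V\ge0$,
$$R_T^*(V)=\Omega\Big(\tau+\sqrt{\min\{\tau^3V,\ \tau T\}\log M}\Big).$$

**Remark 2.** If $S\ge\max\{A,9\tau^2\}$, the choice $M=\min\{\lfloor S/3\tau\rfloor,A^\tau\}$ has $\log M=\Theta(\Lambda)$. The two theorems then agree up to an absolute constant. The hard MDP also satisfies the stronger one-step contraction assumption.

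**Remark 3.** Theorem 1 involves no lower bound on stationary probabilities and no distribution mismatch coefficient. Its state-independent worst case, $O(\tau\sqrt{T\log A})$, improves the bound of Neu et al. (2014) by a factor of $\sqrt\tau$.

**Theorem 3 (Without mixing).**

(a) If $\Pi$ has $M\ge2$ policies and pursuit time at most $D\ge1$, then for $0<V\le T$,
$$R_T^*(V)=O\big((D+D^{3/4}T^{3/8}V^{1/8})\sqrt{\log M}\big).$$

(b) For all integers $D\ge1$ and $M\ge2$, some MDP has a class of $M$ policies with pursuit time at most $D+1$ for which
$$R_T^*(V)=\Omega\big(D^{3/4}T^{3/8}V^{1/8}\sqrt{\log M}\big)$$
whenever $CD^2(\log M)^4/T^3\le V\le T/D^2$. Here $C$ is an absolute constant.

An MDP is *weakly communicating* if it has a closed set of mutually reachable states, outside which every state is transient under every stationary policy. It is *unichain* if every deterministic stationary policy has one recurrent class. We call it *aperiodic* if all recurrent classes of these policies are aperiodic.

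**Theorem 4 (Dichotomy).** Fix an aperiodic weakly communicating MDP. For all large $T$ and all $1\le V\le T$,
$$R_T^*(V)=\begin{cases}\Theta(\sqrt V)&\text{if the MDP is unichain},\\ \Theta(T^{3/8}V^{1/8})&\text{otherwise.}\end{cases}$$
The constants depend only on the MDP.

## 5 PROOF SKETCH

We state the main lemmas here. Complete proofs are in the supplement.

**Step 1: contraction.** We first show that distant forecast errors have little effect on the current plan. This needs care for $\psi_{\rm occ}$. Different starting states then lead to different rules, whereas Condition 1 compares two runs of the same rules. Let $\|v\|^2=\sum_hw_h\|v_h\|_1^2$.

**Lemma 1.** Let $F$ be the objective in (1), and let $\hat q$ maximize it over $\mathcal Q_x$.

(a) For all $q\in\mathcal Q_x$, $F(\hat q)-F(q)\ge\frac\beta4\|q-\hat q\|^2$.

(b) For all $G,G',W,W'$ and $\beta,\beta'>0$,
$$\mathrm{sp}(\mathcal B_{G,\beta}W-\mathcal B_{G',\beta'}W')\le\tfrac12\mathrm{sp}(W-W')+2|G-G'|+2\Lambda|\beta-\beta'|.$$

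**Step 2: time shift.** For the analysis, set $\beta_0=\beta_1$. For $n>N$, redefine $r^{(n)}=0$ and $\beta_n=\beta_{N+1}$. Put
$$\Gamma=\Lambda\beta_{N+1}=\sqrt{K^2+\Lambda\mathcal E_N}.$$
By Lemma 1(b), $\mathcal B_{G_N,\beta_{N+1}}$ is a contraction on functions modulo constants. Hence $\mathcal B_{G_N,\beta_{N+1}}U=U+\rho$ for some function $U$ and scalar $\rho$. Set $W_n=U-(n-N-1)\rho$ for $n>N$, and extend backwards so that
$$W_n=\mathcal B_{G_n,\beta_n}W_{n+1}\qquad\text{for all }n\ge0.$$
These are the values of a planner that knows the future. Its objective in phase $n$, and the learner's planning loss, are
$$F_n(q)=\langle q,G_n\rangle+\langle q_{K+1},W_{n+1}\rangle-\beta_n\psi(q),\qquad \Delta_n=W_n(y_n)-F_n(q^n).$$
Evaluating the same flow $q^n$ under $F_n$ and $F_{n-1}$ isolates the reward of phase $n$. The remaining terms telescope.

**Lemma 2.** $R_T\le10\Gamma+\mathbb E\sum_{n=1}^N\Delta_n$.

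**Step 3: planning loss.** Lemma 1(a) makes $\Delta_n$ quadratic in the forecast errors. The temperature balances these losses against the cost of regularization.

**Lemma 3.** On every trajectory, $\sum_{n=1}^N\Delta_n\le221\,\Gamma$.

**Step 4: removing mixing.** For Theorem 3 we run optimistic exponential weights on blocks of length $L$. Its negative terms absorb the cost of pursuit, up to $O(\eta D^2)$ per block. The regret is then of order
$$\frac{\log M}{\eta}+\eta\Big(L^3V+\frac{D^2T}{L}\Big).$$
Optimizing $L$ and $\eta$ gives the exponent $3/8$.

## 6 CONCLUSION

We have determined how slowly changing rewards affect the minimax regret of continuing MDPs. Among aperiodic weakly communicating MDPs, a bound depending on the variation alone exists exactly for the unichain ones.

Some questions remain. The learner in Theorem 3(a) knows $V$ and $T$ and enumerates $\Pi$, and an efficient adaptive version would be useful. Theorem 2 does not settle the dependence on $\tau$ when the number of states is much smaller than $\tau$. We have also not treated changing comparators or classified periodic MDPs.

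## References

- Cardoso, Wang and Xu (2019). Large scale Markov decision processes with changing rewards. *NeurIPS*.
- Chandrasekaran and Tewari (2021). Online learning in adversarial MDPs: is the communicating case harder than ergodic? arXiv preprint.
- Chiang, Yang, Lee, Mahdavi, Lu, Jin and Zhu (2012). Online optimization with gradual variations. *COLT*.
- Dick, György and Szepesvári (2014). Online learning in Markov decision processes with changing cost sequences. *ICML*.
- Even-Dar, Kakade and Mansour (2009). Online Markov decision processes. *Mathematics of Operations Research*.
- Gofer (2014). Higher-order regret bounds with switching costs. *COLT*.
- Hao, Lazic, Abbasi-Yadkori, Joulani and Szepesvári (2021). Adaptive approximate policy iteration. *AISTATS*.
- Kalai and Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- Li, Tsuchiya and Yamanishi (2026). Data- and variance-dependent regret bounds for online tabular MDPs. arXiv:2602.01903.
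- Lin (1991). Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory*.
- Lin, Hu, Shi, Sun, Qu and Wierman (2021). Perturbation-based regret analysis of predictive control in linear time varying systems. *NeurIPS*.
- Neu, György, Szepesvári and Antos (2014). Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control*.
- Neu, Jonsson and Gómez (2017). A unified view of entropy-regularized Markov decision processes. arXiv preprint.
- Orabona and Pál (2015). Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv preprint.
- Rakhlin and Sridharan (2013). Optimization, learning, and games with predictable sequences. *NeurIPS*.
- Zhao, Li and Zhou (2022). Dynamic regret of online Markov decision processes. *ICML*.
- Zimin and Neu (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*.

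---

# Supplement

Section A proves the results for mixing MDPs, and Section B proves Theorems 3 and 4. Section C lists the standard facts used.

## A Proofs for mixing MDPs

### A.1 Proof of Theorem 1: main result

If $T<2K$, then $R_T\le2K$. Otherwise Lemmas 2 and 3 give $R_T\le231\,\Gamma$, which is the first claim.

Since $e_{n,j}\le K$, we always have $\mathcal E_N\le2K^2N\le2KT$.

For the default forecast, let $d_n=|r^{(n)}-r^{(n-1)}|$. Each component of this difference is a sum of $K$ consecutive increments from phases $n-1$ and $n$. Cauchy–Schwarz therefore gives $\sum_{n\le N}d_n^2\le2K^3V_T$. Also $e_{n,j}^2\le(j+1)\sum_{i=0}^jd_{n+i}^2$. Hence
$$\mathcal E_N\le\sum_{j\ge0}2^{-j}(j+1)^2\sum_{n\le N}d_n^2\le24K^3V_T.\qquad\blacksquare$$

### A.2 Proof of Lemma 1: contraction

For each regularizer we prove (a) together with the following overlap property. If $q$ and $q'$ maximize the same objective $F$ over $\mathcal Q_x$ and $\mathcal Q_{x'}$, then
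$$\mathrm{TV}(q_{K+1},q'_{K+1})\le\tfrac12.\tag{2}$$

**Step 1: $\psi=\psi_{\rm act}$.** Set $J_{K+1}=W$, and define backwards
$$Q_h=G(h)+PJ_{h+1},\qquad J_h(y)=\beta\log\Big(\frac1A\sum_ae^{Q_h(y,a)/\beta}\Big),\qquad \hat\pi_h(a|y)=\frac1Ae^{(Q_h(y,a)-J_h(y))/\beta}.$$
Substituting and telescoping shows that a flow $q\in\mathcal Q_x$ with rules $\pi$ satisfies
$$F(q)=J_1(x)-\beta\,\mathrm{KL}(\mathbb P_x^\pi\,\|\,\mathbb P_x^{\hat\pi}),$$
where the divergence is between trajectory laws. Thus $\hat q$ is the flow of $\hat\pi$. By Pinsker's inequality, the divergence is at least $\frac12\max_h\|q_h-\hat q_h\|_1^2\ge\frac14\|q-\hat q\|^2$. This proves (a). The rules $\hat\pi$ do not depend on $x$, so Condition 1 gives (2).

**Step 2: $\psi=\psi_{\rm occ}$.** By Pinsker's inequality, $\psi$ is 1-strongly convex for $\|\cdot\|$, which gives (a).

For (2), define rules $\bar\pi_h(a|y)\propto q_h(y,a)+q'_h(y,a)$, choosing arbitrarily at states of zero mass. Let $p$ and $p'$ be their flows from $x$ and $x'$. We claim that
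$$p+p'=q+q'.$$
The state marginals of the two sides agree at step 1. If they agree at step $h$, the definition of $\bar\pi_h$ makes the state-action measures agree. Applying $P$ gives agreement at step $h+1$.

Optimality gives $F(q)+F(q')\ge F(p)+F(p')$. The linear terms cancel, so $\psi(q)+\psi(q')\le\psi(p)+\psi(p')$. Subtracting twice the value of $\psi$ at the common midpoint gives
$$\sum_hw_h\,\mathrm{JS}(q_h,q_h')\le\sum_hw_h\,\mathrm{JS}(p_h,p_h'),$$
where JS is the Jensen–Shannon divergence. Since $p$ and $p'$ use the same rules, $\mathrm{TV}(p_h,p_h')\le2^{-\lfloor(h-1)/\tau\rfloor}$. By Fact 1,
$$\tfrac12\mathrm{TV}(q_{K+1},q'_{K+1})^2\le(\log2)\Big(\frac{2\tau}K+2^{-12}\Big)<\frac18.$$
This proves (2).

**Step 3: part (b).** Let $f=W-W'$. The function $s\mapsto\mathcal B_{G,\beta}(W'+sf)(x)$ is a maximum of affine functions. Its derivative is $\langle q^{x,s}_{K+1},f\rangle$ almost everywhere, where $q^{x,s}$ is the maximizer. By (2), the derivatives at two states differ by at most $\frac12\mathrm{sp}(f)$. Integrating over $s\in[0,1]$ gives
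$$\mathrm{sp}(\mathcal B_{G,\beta}W-\mathcal B_{G,\beta}W')\le\tfrac12\mathrm{sp}(f).$$
Replacing $(G,\beta)$ by $(G',\beta')$ changes every objective value by at most $|G-G'|+\Lambda|\beta-\beta'|$. This proves (b). $\blacksquare$

### A.3 Proof of Lemma 2: time shift

The function $\mathcal B_{G_n,\beta_n}0$ takes values in $[-\Gamma,nK]$. Lemma 1(b) thus gives $\mathrm{sp}(W_n)\le\frac12\mathrm{sp}(W_{n+1})+nK+\Gamma$. The spans are eventually constant and $K\le\Gamma$, so unrolling yields
$$\mathrm{sp}(W_n)\le(2n+4)\Gamma.\tag{3}$$

Let $Z_n=W_{n-1}-W_n$, which is a deterministic function. Since $q^n\in\mathcal Q_{y_n}$, we have $W_{n-1}(y_n)\ge F_{n-1}(q^n)$. Therefore
$$\begin{aligned}Z_n(y_n)&\ge F_{n-1}(q^n)-F_n(q^n)-\Delta_n\\&=-\langle q^n,r^{(n)}\rangle+\langle q^n_{K+1},Z_{n+1}\rangle+(\beta_n-\beta_{n-1})\psi(q^n)-\Delta_n.\end{aligned}$$
The term containing $\psi$ is nonnegative. Given the past, $q^n_{K+1}$ is the law of $y_{n+1}$, and $\langle q^n,r^{(n)}\rangle$ is the expected reward of the phase. Summing gives
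$$\mathbb E\sum_{n=1}^N\langle q^n,r^{(n)}\rangle\ge\mathbb EZ_{N+1}(y_{N+1})-\mathbb EZ_1(y_1)-\mathbb E\sum_{n=1}^N\Delta_n.\tag{4}$$

We now bound the two boundary terms. Since $G_0=0$, we have $W_0\le\max W_1$, so $Z_1\le6\Gamma$ by (3). Since $\beta_N\le\beta_{N+1}$, we have $Z_{N+1}=\mathcal B_{G_N,\beta_N}U-U\ge\rho$.

Fix a stationary policy $\pi$ with stationary distribution $\mu$. Use its flow from $x$ as a candidate in $(\mathcal B_{G_N,\beta_{N+1}}U)(x)=U(x)+\rho$, and average over $x\sim\mu$. The terms in $U$ cancel, leaving
$$\rho\ge\sum_{t=K+1}^{(N+1)K}\mathbb E_{x\sim\mu,\,a\sim\pi(\cdot|x)}\,r_t(x,a)-\Gamma.$$
Starting $\pi$ from $x_1$ instead of $\mu$ changes its total reward by at most $\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau$. Phase 0 and the unfinished phase cost at most $2K$. Together with (4),
$$R_T\le7\Gamma+2\tau+2K+\mathbb E\sum_n\Delta_n\le10\Gamma+\mathbb E\sum_n\Delta_n.\qquad\blacksquare$$

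### A.4 Proof of Lemma 3: planning loss

**Step 1: one phase.** Fix $n\le N$, and take $\hat G_k$ and $\hat W_k$ from that phase. The difference between $F_n$ and the learner's objective is linear. On a difference $v$ of two flows, it is at most $\varepsilon_n\|v\|$, where
$$\varepsilon_n=|G_n-\hat G_0|+\tfrac12\mathrm{sp}(W_{n+1}-\hat W_1).$$
Since $\|v\|\le\sqrt8<3$, Lemma 1(a) gives
$$\Delta_n\le\varphi_n(\varepsilon_n),\qquad \varphi_n(\varepsilon)=\max_{0\le z\le3}\Big(\varepsilon z-\frac{\beta_n}4z^2\Big).$$
On $[0,\infty)$, the function $\varphi_n$ is convex, nondecreasing and 3-Lipschitz, with $\varphi_n(\varepsilon)\le\min\{\varepsilon^2/\beta_n,3\varepsilon\}$.

**Step 2: propagating errors.** We have $|G_{n+k}-\hat G_k|\le\sum_{j\le k}e_{n,j}$. For $n+j>N$, the error $e_{n,j}$ is computed with the redefined zero rewards and is still at most $K$. Iterating Lemma 1(b), and applying (3) to $W_{n+H_n+1}$, gives
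$$\varepsilon_n\le\sum_{k=0}^{H_n}2^{1-k}\Big(\sum_{j\le k}e_{n,j}+\Lambda(\beta_{n+k}-\beta_n)\Big)+2^{-H_n}(n+H_n+3)\Gamma.$$
Write $\sum'_j$ for the sum over $0\le j\le\min\{H_n,N-n\}$. Then $\varepsilon_n\le\sum_j'2^{-j-1}\cdot8e_{n,j}+\zeta_n$, where
$$\zeta_n=2^{2-(N-n)}K+\sum_{k\ge0}2^{1-k}\Lambda(\beta_{n+k}-\beta_n)+\frac{4\Gamma}{(n+1)^2}.$$
The last term uses $H_n\le3n$ and $2^{-H_n}\le(n+1)^{-3}$.

Since $\sum_n\Lambda(\beta_{n+k}-\beta_n)\le k\Gamma$, we get $\sum_n\zeta_n\le8K+4\Gamma+3\Gamma\le15\Gamma$. Jensen's inequality and $\varphi_n(0)=0$ now give
$$\sum_n\Delta_n\le45\Gamma+\sum_n{\sum_j}'\,2^{-j-1}\varphi_n(8e_{n,j}).$$

**Step 3: summing.** First take the pairs $(n,j)$ with $\beta_{n+j+1}\le2\beta_n$. By the quadratic bound on $\varphi_n$ and Fact 2, they contribute at most
$$64\sum_{i=1}^N\frac{\mathcal E_i-\mathcal E_{i-1}}{\beta_{i+1}}=64\sum_{i=1}^N\frac{\Lambda(\mathcal E_i-\mathcal E_{i-1})}{\sqrt{K^2+\Lambda\mathcal E_i}}\le128\Gamma.$$
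For each $j$, the number of remaining pairs is at most
$$\sum_n\log_2\frac{\beta_{n+j+1}}{\beta_n}\le(j+1)\log_2\frac\Gamma K\le(j+1)\frac\Gamma K.$$
Each has $\varphi_n(8e_{n,j})\le24K$, so together they contribute at most $24\Gamma\sum_j2^{-j-1}(j+1)=48\Gamma$. The total is $221\Gamma$. $\blacksquare$

### A.5 Proof of Theorem 2: lower bound

For a block length $L\ge2$ and slope $\delta$, define the tent $\theta(h)=\delta\min\{h,L-h\}$ for $1\le h\le L$. Its height is at most $\delta L/2$, and its area is
$$\alpha=\sum_h\theta(h)=\delta\lfloor L^2/4\rfloor\in[\delta L^2/5,\ \delta L^2/4].$$
A concatenation of signed tents changes by at most $\delta$ per round. Let $\sigma_{n,i}$ be independent uniform signs. It suffices to bound the regret averaged over these signs.

**The MDP.** Take a tree with $M$ leaves, all at depth $\tau$. Each node has at most $A$ children, and the root $x_1$ has at least two. Actions select children, with surplus actions acting as duplicates. Below leaf $i$, attach a corridor of $\tau$ states in which actions have no effect. Its last state $z_i$ has a self-loop.

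Every transition is overridden, with probability $1/\tau$, by a return to the root. Thus every $P^\pi$ contracts total variation by $1-1/\tau$.

**The rewards.** After the first $2\tau$ rounds, form $N'=\lfloor T/\tau\rfloor-2$ blocks of length $L=\tau$. The assumption on $T$ gives $N'\ge T/(2\tau)\ge\log M$. Set $\delta=\min\{\sqrt{V/T},1/\tau\}$. In round $h$ of block $n$, state $z_i$ pays $\frac12+\sigma_{n,i}\theta(h)$. All other rewards are $\frac12$. Rewards lie in $[0,1]$, and $V_T\le V$.

**The regret.** To occupy $z_i$ during a block, the learner must already be in corridor $i$ when the block starts. Its visits to $z_i$ during block $n$ are therefore independent of $\sigma_{n,i}$, and its expected total reward is $T/2$.

The policy heading for $z_i$ is there with probability $(1-1/\tau)^{2\tau}\ge1/16$ in every round $t>2\tau$. By Fact 3, the expected regret is at least
$$\frac\alpha{16}\,\mathbb E\max_i\sum_{n\le N'}\sigma_{n,i}=\Omega\Big(\delta\tau^2\sqrt{(T/\tau)\log M}\Big).$$
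This is the square-root term.

For the additive term, choose one of two subtrees below the root at random, corridors included. Pay 1 in that subtree and 0 elsewhere in every round, so that $V_T=0$. The learner's first action misses the subtree with probability at least $1/2$, and it then earns nothing until the first return to the root. The best policy earns 1 whenever it is away from the root. The regret is thus at least $\frac12\sum_{t=1}^{\tau}(1-1/\tau)^t\ge\tau/8$. $\blacksquare$

## B Proofs without mixing

### B.1 Proof of Theorem 3(a): upper bound

**The learner.** Act arbitrarily in round 1. Split the other rounds into $N'\le T/L+1$ blocks of length at most $L$. Let $g_n(i)$ be the expected reward in block $n$ of policy $i$, run from $x_1$ since round 1. Let $\hat g_n(i)$ be the same quantity with every reward function in the block replaced by the last one observed before it. Cauchy–Schwarz gives
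$$\sum_n\|g_n-\hat g_n\|_\infty^2\le L^3V.$$

Define distributions on $\Pi$ by
$$\tilde p_n\propto\exp\Big(\eta\sum_{k\le n}g_k\Big),\qquad p_n\propto\tilde p_{n-1}\exp(\eta\hat g_n).$$
Draw $i_n\sim p_n$, coupled so that $\mathbb P(i_n\ne i_{n-1})=\mathrm{TV}(p_n,p_{n-1})$.

In the first block, and whenever the index changes, sample a virtual state from the current state law of policy $i_n$. Simulate that policy from there and pursue it. After meeting it, follow the policy and identify the virtual trajectory with the real one.

Conditional on all indices, each virtual trajectory has the law of its policy. The learner therefore earns at least $\sum_ng_n(i_n)$ in expectation, less $D$ for each pursuit.

**The regret.** Let $\Phi_n=\eta^{-1}\log\big(\frac1M\sum_i\exp(\eta\sum_{k\le n}g_k(i))\big)$. Direct calculation gives
$$\Phi_n-\Phi_{n-1}=\langle p_n,g_n\rangle+\frac{\mathrm{KL}(p_n\|\tilde p_n)-\mathrm{KL}(p_n\|\tilde p_{n-1})}\eta.$$
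Moreover, $\Phi_0=0$ and $\Phi_{N'}\ge\max_i\sum_ng_n(i)-(\log M)/\eta$.

Pinsker's inequality gives $D\cdot\mathrm{TV}\le\mathrm{KL}/\eta+\eta D^2/8$. By the triangle inequality through $\tilde p_{n-1}$,
$$D\,\mathrm{TV}(p_n,p_{n-1})\le\frac{\mathrm{KL}(p_n\|\tilde p_{n-1})+\mathrm{KL}(p_{n-1}\|\tilde p_{n-1})}\eta+\frac{\eta D^2}4.$$
The terms $\mathrm{KL}(p_n\|\tilde p_{n-1})$ cancel between the two displays. Hoeffding's lemma gives $\mathrm{KL}(p_n\|\tilde p_n)\le\frac{\eta^2}2\|g_n-\hat g_n\|_\infty^2$. Hence
$$R_T\le1+D+\frac{\log M}\eta+\eta\Big(L^3V+\frac{D^2N'}4\Big).$$
With $L=\lceil(D^2T/V)^{1/4}\rceil$, the bracket is $O(D^{3/2}T^{3/4}V^{1/4}+D^2)$. Optimizing $\eta$ finishes the proof. $\blacksquare$

### B.2 Proof of Theorem 3(b): lower bound

We prove a general statement that also serves for Theorem 4.

**Lemma 4.** Let $\pi^1,\dots,\pi^M\in\Pi$ be deterministic, and let $C_1,\dots,C_M$ be disjoint sets of states. Suppose that $C_i$ is closed under $\pi^i$, and that $\pi^i$ reaches it from $x_1$ in expected time at most $D_0$. Call $(x,a)$ *$i$-good* if $x\in C_i$ and $a=\pi^i(x)$, and *bad* if it is good for no $i$. Suppose that every trajectory has at least $D\ge1$ bad pairs between good pairs of different indices.

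If $0<V\le T/D^2$ and $(T^3V/D^2)^{1/4}\ge6\log M$, then for an absolute constant $c>0$,
$$R_T^*(V)\ge c\,D^{3/4}T^{3/8}V^{1/8}\sqrt{\log M}-D_0-D/4.$$

*Proof.* Put $\ell=(D^2T/V)^{1/4}\ge D$. Use the tents of Section A.5 with $L=\lceil\ell\rceil+1\le3\ell$ and $\delta=D/(2L^2)$. Then $\theta\le1/4$, $D/10\le\alpha\le D/8$ and $T\delta^2\le V$. There are $N'=\lfloor T/L\rfloor\ge T/(6\ell)\ge\log M$ complete blocks.

In round $h$ of block $n$, pay $\frac12+\sigma_{n,i}\theta(h)$ on $i$-good pairs and 0 on bad pairs. Use $\theta=0$ after the last complete block.

Track the index of the learner's most recent good pair, initially 1, and call each change of this index a *switch*. Let $I_n$ be its value just before block $n$. It is independent of that block's signs.

Compare each reward in block $n$ with $\frac12+\sigma_{n,I_n}\theta(h)$. A bad pair earns at least $1/4$ less. A good pair earns the same, unless a switch has occurred in the block, in which case it earns at most $2\theta(h)$ more. The learner's total is therefore at most
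$$\frac T2+\alpha\sum_n\sigma_{n,I_n}-\frac{\#\text{bad}}4+2\alpha\,\#\text{switches}.$$
Since $\#\text{bad}\ge D(\#\text{switches}-1)$ and $2\alpha\le D/4$, its expectation is at most $T/2+D/4$.

Policy $\pi^i$ earns at least $T/2+\alpha\sum_n\sigma_{n,i}-D_0$. Fact 3 and the identity $D\sqrt{T/\ell}=D^{3/4}T^{3/8}V^{1/8}$ complete the proof. $\blacksquare$

For Theorem 3(b), take states $z_1,\dots,z_M$. At each, the learner can stay or enter a common path of $D$ states, at whose end it chooses any $z_j$. Let $\pi^i$ go to $z_i$ and stay there, and set $C_i=\{z_i\}$. From any state, $\pi^i$ reaches $z_i$ within $D+1$ steps. This bounds both $D_0$ and the pursuit time. For large enough $C$, the main term in Lemma 4 is at least twice the subtracted terms. $\blacksquare$

### B.3 Proof of Theorem 4: dichotomy

**Unichain case, upper bound.** The recurrent classes of any two deterministic policies intersect. Otherwise, a policy that copies each on its own class would have two recurrent classes. By aperiodicity, every row of $(P^\pi)^k$ converges to the stationary distribution of $\pi$. Hence there are $k$ and $c>0$ such that
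$$\mathrm{TV}\big((P^\pi)^k(x,\cdot),\,(P^{\pi'})^k(x',\cdot)\big)\le1-c$$
for all states $x,x'$ and all deterministic $\pi,\pi'$.

Form a new MDP whose actions are the deterministic policies. One step runs the chosen policy for $k$ rounds and pays its expected average reward over those rounds. By convexity, the displayed bound also holds for randomized choices of these actions. The new MDP therefore satisfies Condition 1 with $\tau=\lceil1/c\rceil$.

Its reward function can be computed after each step, and its gradient variation is at most $2kV$. Every original comparator is a constant-action policy in it. Applying Theorem 1, multiplying by $k$ and charging $k$ for leftover rounds gives $R_T=O(\sqrt V)$.

**Unichain case, lower bound.** Take $r_t(x,a)=\frac12+\frac12\sqrt{V/T}\,\sigma_{t,a}$, so that $V_T\le V$. Every learner earns $T/2$ in expectation. By Fact 3, the best constant action earns $T/2+\Omega(\sqrt V)$.

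**Remaining case, upper bound.** Let $\mathcal C$ be the closed communicating class. Under uniformly random actions it is irreducible. It is also aperiodic, because it contains an aperiodic recurrent class of a deterministic policy.

Thus there are $k$ and $c>0$ with the following two properties, from any starting states. After $k$ uniformly random actions, each state of $\mathcal C$ has probability at least $c$. After $k$ steps of any deterministic policy, the state lies in $\mathcal C$ with probability at least $1/2$.

Random play therefore meets an independent target within $2k/c$ rounds in expectation. Theorem 3(a) with $M=A^S$ gives $O(T^{3/8}V^{1/8})$.

**Remaining case, lower bound.** Some deterministic policy $\pi$ has two recurrent classes $C_1,C_2\subseteq\mathcal C$. Each is reachable from every state. Let $\pi^i$ agree with $\pi$ on $C_i$. Elsewhere, let it take the first action of a shortest positive-probability path to $C_i$. Then $\pi^i$ reaches $C_i$ in finite expected time.

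An $i$-good pair keeps the state in $C_i$, so changing the index requires a bad pair. Lemma 4 with $M=2$ and $D=1$ gives $\Omega(T^{3/8}V^{1/8})$ for all large $T$ and all $1\le V\le T$. $\blacksquare$

## C Supporting facts

**Fact 1.** Let $\mathrm{JS}(u,v)=\frac12\mathrm{KL}(u\|\frac{u+v}2)+\frac12\mathrm{KL}(v\|\frac{u+v}2)$. Then
$$\tfrac12\mathrm{TV}(u,v)^2\le\mathrm{JS}(u,v)\le(\log2)\,\mathrm{TV}(u,v).$$
The first inequality follows from Pinsker's, and the second is due to Lin (1991).

**Fact 2.** If $0<b_0\le\dots\le b_N$, then $\sum_{i=1}^N(b_i-b_{i-1})/\sqrt{b_i}\le2\sqrt{b_N}$. Indeed, each term is at most $2(\sqrt{b_i}-\sqrt{b_{i-1}})$.

**Fact 3.** There is an absolute constant $c>0$ such that, for independent uniform signs, $M\ge2$ and $N\ge\log M$,
$$\mathbb E\max_{i\le M}\sum_{n\le N}\sigma_{n,i}\ge c\sqrt{N\log M}.$$
This is the standard lower bound for the maximum of independent random walks. See Orabona and Pál (2015) for large $M$; Khintchine's inequality covers bounded $M$.
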